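\documentclass{article}
\usepackage[totalwidth=450pt,totalheight=640pt]{geometry}
\usepackage{times,booktabs}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\SAT}{\textnormal{\textsc{CNF-Sat}}}
\newcommand{\BCSP}{\textnormal{\textsc{Boolean CSP}}}

\title{On the Subexponential Time Equivalence of\\
Boolean CSP and CNF-Sat: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Exhaustive search decides a CNF formula, or a Boolean CSP whose
constraints list their allowed tuples, by trying all $2^n$ assignments
to the $n$ variables. Kanj and Szeider showed that if \BCSP{} is
solvable in nonuniform subexponential time, then the same holds for
\SAT{} with clauses of unrestricted width. Their proof builds a
width-reduction search tree and counts its leaves.

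We give a short, self-contained proof that needs no search tree. If
\BCSP{} had a smaller optimal exponent than \SAT, then one use of
Schuler's clause-shortening step would turn a nearly optimal \SAT{}
algorithm into a better than optimal one.

In this proof, as in the original, the degree of the polynomial factor
may grow as the exponent tends to zero. A second argument, a direct
encoding with no branching, proves the implication when that degree is
fixed in both hypothesis and conclusion, and also proves it for uniform
subexponential time.
\end{abstract}

\section{Introduction}\label{sec:intro}

Constraint satisfaction (CSP) and propositional satisfiability are two
standard languages for combinatorial search. Over the Boolean domain
they differ in how a condition is written down. A constraint lists the
tuples that it allows, whereas a clause names the one tuple that it
forbids. For conditions on boundedly many variables the difference is
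immaterial. A clause on $k$ variables, however, becomes a table with
$2^k-1$ rows, and for $k$ close to the total number $n$ of variables,
writing this table is as expensive as exhaustive search.

Kanj and Szeider~\cite[Theorem~1]{KS13} showed that \BCSP{} is
nevertheless as hard as \SAT{} with respect to nonuniform subexponential
time (see also the extended journal version~\cite{HKS15}). The theorem
is of renewed interest. Subexponential-time algorithms have recently
been reported for satisfiability with any fixed clause width, but they
do not cover unrestricted width; see the accounts in~\cite{KPSXZ26,MIT26}.

The proof in~\cite{KS13}, which is the only earlier one known to us,
applies the width reduction of Schuler~\cite{Schuler05} in the form
studied by Calabro, Impagliazzo, and Paturi~\cite{CIP06}. It branches
until all clauses are short and solves a CSP instance at each leaf of
the search tree. It then classifies the root-leaf paths by the number of
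branches that fix variables, and estimates a sum of binomial
coefficients. The purpose of this paper is to show that the width
reduction never has to be carried out.

\paragraph{Results}
Let $s(Q)$ be the infimum of all $a>0$ such that the problem $Q$ is
solvable in time $2^{an}$ times a polynomial, which may depend on $a$.
Nonuniform subexponential time means $s(Q)=0$. Our main contribution is
a short proof of the following statement.
\begin{enumerate}
\item $s(\SAT)\le s(\BCSP)$. The case $s(\BCSP)=0$ is the theorem of
  Kanj and Szeider.
\end{enumerate}
We keep one observation from Schuler's algorithm: if every long clause
is cut down to $k$ literals, then a satisfying assignment either
satisfies the shortened formula or falsifies all $k$ literals of a
shortened clause. What we add is that the second case needs no further
analysis. It leaves a formula with fewer variables, and we hand this
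formula, long clauses included, to a nearly optimal \SAT{} algorithm.
Such an algorithm exists by the definition of an infimum. One call to
the CSP algorithm suffices, and there is no recursion, path counting, or
binomial estimate.

Both this proof and the original one increase the degree of the
polynomial factor, which is why the conclusion in~\cite{KS13} is
nonuniform. Under a correspondingly stronger hypothesis we avoid the
loss by a different argument, which does not use Schuler's observation.
\begin{enumerate}
\setcounter{enumi}{1}
\item If \BCSP{} is solvable in nonuniform subexponential time with a
  polynomial factor of fixed degree, then so is \SAT. If \BCSP{} is
  solvable in uniform subexponential time, then so is \SAT.
\end{enumerate}
A standard translation of tables into clauses gives the converses of
both results. The threshold results of~\cite{KS13} on instance size,
treewidth, and other parameters are not treated here.

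\section{Preliminaries}\label{sec:prelim}

\subsection{Constraints and clauses}

An instance $I$ of \BCSP{} is a finite set of constraints $(S,R)$. The
\emph{scope} $S$ is a nonempty sequence of distinct variables, and the
\emph{relation} $R\subseteq\{0,1\}^{|S|}$, which we may assume to be
nonempty, is given by listing its tuples. The question is whether some
assignment maps every scope into its relation. The \emph{size} of $I$ is
$|I|=\sum_{(S,R)\in I}|S|\cdot|R|$.

An instance $F$ of \SAT{} is a finite set of clauses. A clause is a set
of literals on distinct variables, and its \emph{width} is the number of
these literals. The \emph{size} $|F|$ is the sum of the widths. A
formula with no clauses or with an empty clause is decided immediately
wherever it arises, so we may assume that $F$ has at most $|F|$ clauses.
For both problems, $n$ is the number of variables that occur in the
instance.

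We use two operations on a formula $F$.
\begin{itemize}
\item The \BCSP{} instance $T(F)$ is obtained by replacing each clause
  with the table of its satisfying assignments. It has the same
  variables and solutions as $F$. If all widths are at most $k$, then
  $|T(F)|\le 2^k|F|$, and $T(F)$ can be written down in time
  $2^k|F|^{O(1)}$.
\item For a subset $D$ of a clause of $F$, the formula $F[D=0]$ is
  obtained by making every literal of $D$ false, and deleting the
  satisfied clauses and the false literals. It has at most $n-|D|$
  variables and size at most $|F|$.
\end{itemize}

\subsection{Exponents and subexponential time}

Let $Q$ be one of the two problems. A real number $a>0$ is
\emph{achievable} for $Q$ if there are an algorithm and a constant
$c\ge1$ such that the algorithm decides every instance $X$ of $Q$ in
time $O(2^{an}|X|^c)$. In the manner of Impagliazzo and
Paturi~\cite{IP01}, put
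\[
  s(Q)=\inf\{\,a : a \text{ is achievable for } Q\,\}.
\]
Every number larger than $s(Q)$ is achievable, and exhaustive search
shows that $s(Q)\le 1$.

The problem $Q$ is solvable in \emph{nonuniform subexponential time} if
for every positive integer $\ell$ some algorithm $A_\ell$ solves it in
time
\begin{equation}\label{eq:subexp}
  K_\ell\cdot 2^{n/\ell}\cdot|X|^{c_\ell}
\end{equation}
for constants $K_\ell$ and $c_\ell$. This says exactly that $s(Q)=0$. As
in the proof of~\cite[Theorem~1]{KS13}, the degree $c_\ell$ is allowed
to depend on $\ell$.

Two stronger notions appear in Section~\ref{sec:uniform}. We add the
words \emph{with fixed degree} if all $c_\ell$ can be taken equal. We
speak of \emph{uniform subexponential time} if, in addition, the
$A_\ell$ form a single algorithm that receives $\ell$ as input, and
$K_\ell$ is a computable function of $\ell$. This is the usual
reformulation of a running time $2^{o(n)}|X|^{O(1)}$ with effective
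$o(\cdot)$; see~\cite[Chapter~16]{FG06}.

Before turning to the proofs we point to some further work on clause
shortening. Schuler~\cite{Schuler05} introduced it to obtain a
randomized \SAT{} algorithm from an algorithm for short clauses.
Deterministic versions are due to Dantsin and Wolpert~\cite{DW04} and to
Dantsin, Hirsch, and Wolpert~\cite{DHW06}, and the technique is used
in~\cite{CIP06} to compare the optimal exponents for bounded width and
for bounded clause density. These works repeat the shortening step and
analyze the whole process.

\section{From \BCSP{} algorithms to \SAT{} algorithms}\label{sec:main}

In this section we prove the theorem of Kanj and Szeider. The intuition
is as follows. Suppose that \BCSP{} has the smaller exponent. The gap
pays for tables on $\gamma n$ variables, for some small $\gamma>0$, so
we can afford to solve a formula whose clauses have been cut to that
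width. If the cutting destroys a solution, then one of the shortened
clauses tells us $\gamma n$ of its values. That saving puts a nearly
optimal \SAT{} algorithm below the optimum.

\begin{theorem}\label{thm:main}
$s(\SAT)\le s(\BCSP)$. In particular, if \BCSP{} is solvable in
nonuniform subexponential time, then the same holds for \SAT.
\end{theorem}

\begin{proof}
Write $s=s(\SAT)$, and suppose for a contradiction that an algorithm $A$
solves \BCSP{} in time $O(2^{an}|I|^c)$, where $0<a<s$ and $c\ge1$.
Choose a rational $\gamma\in(0,1)$ with $a+c\gamma<s$, and then $b>s$
with $(1-\gamma)b<s$. Since $b>s$, some algorithm $B$ solves \SAT{} in
time $2^{bn}|F|^{O(1)}$.

Given a formula $F$, let $k=\lceil\gamma n\rceil$, and obtain $F'$ by
cutting each clause of width more than $k$ down to any $k$ of its
literals. Run $A$ on $T(F')$, and run $B$ on $F[D=0]$ for every clause
$D\in F'$ of width $k$. Accept if one of these runs accepts.

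If we accept, then $F$ is satisfiable, because any solution of $F'$ or
of $F[D=0]$ extends to a solution of $F$. Conversely, let $\tau$ satisfy
$F$. If $\tau$ satisfies $F'$, then $A$ accepts. Otherwise $\tau$
falsifies some $D\in F'$. This clause is not in $F$, so it was obtained
by cutting and has width $k$. As $\tau$ satisfies $F[D=0]$, the run of
$B$ on that formula accepts.

The instance $T(F')$ has at most $n$ variables and size at most
$2^{\gamma n+1}|F|$. There are at most $|F|$ runs of $B$, each on at
most $(1-\gamma)n$ variables. The total time is therefore
\[
  \bigl(2^{(a+c\gamma)n}+2^{(1-\gamma)bn}\bigr)\,|F|^{O(1)}.
\]
Both $a+c\gamma$ and $(1-\gamma)b$ are smaller than $s$, which
contradicts the definition of $s$.
\end{proof}

The number $\gamma$ is chosen after $A$, so the proof assumes nothing
about how $c$ depends on $a$. Nor is anything lost by arguing through a
contradiction. For any $A$ and $\gamma$, the construction turns a \SAT{}
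algorithm with exponent $b$ into one with exponent
$\max\{a+c\gamma,(1-\gamma)b\}$. Starting from exhaustive search, a
constant number of applications yields an explicit algorithm with
exponent $a+c\gamma$.

\section{Fixed degree and uniformity}\label{sec:uniform}

The construction above may call $B$ once for each clause, and so it
raises the degree of the polynomial factor. In this section we show that
if the CSP algorithms have a common degree, then a direct encoding
suffices and a common degree is preserved.

The idea is to split the variables into blocks of $t$ variables. Fewer
than $3^t$ nonempty clauses can be formed within a block, however large
the formula is. Naming each of them by a new variable costs $O(n)$
variables for fixed $t$, and brings every clause down to width at most
$\lceil n/t\rceil$. This combines Tseitin's extension
variables~\cite{Tseitin68} with the block tabulation of the ``Four
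Russians'' method~\cite{ADKF70}.

\begin{theorem}\label{thm:uniform}
If \BCSP{} is solvable in nonuniform subexponential time with fixed
degree, then so is \SAT. If \BCSP{} is solvable in uniform
subexponential time, then so is \SAT.
\end{theorem}

\begin{proof}
Let the algorithms $A_\ell$ solve \BCSP{} within the
bound~\eqref{eq:subexp}, with all $c_\ell$ equal to a positive integer
$c$. Given a positive integer $\ell$ and a formula $F$, put $t=2c\ell$,
and split the variables of $F$ into $\lceil n/t\rceil$ blocks of at most
$t$ variables. The blocks divide each clause into at most
$\lceil n/t\rceil$ nonempty subclauses, which we call its \emph{pieces}.
Introduce one variable $y_P$ for each distinct piece $P$; clauses that
have the same piece share this variable. Let $I$ consist of the tables
of the conditions
\[
  y_P\leftrightarrow\bigvee_{u\in P}u
  \quad\text{for each piece } P,
  \qquad\qquad
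  \bigvee_{P\text{ a piece of }C}y_P
  \quad\text{for each clause } C\in F.
\]
The conditions of the first kind determine the new variables from the
old ones, and those of the second kind then say that all clauses of $F$
are true. Hence $I$ is satisfiable if and only if $F$ is.

Each block contains at most $3^t-1$ distinct pieces, so $I$ has at most
$3^tn$ variables. There are at most $|F|$ tables of the first kind, each
of size at most $(t+1)2^t\le4^t$. The tables of the second kind have
total size at most $2^{\lceil n/t\rceil}|F|$. Thus
$|I|\le 4^{t+1}2^{n/t}|F|$, and $I$ can be constructed in time
$O(4^t2^{n/t}|F|^d)$ for an absolute constant $d$.

Run $A_{\ell'}$ on $I$, where $\ell'=2\ell\cdot3^t$. This takes time at
most
\[
  K_{\ell'}\,2^{3^tn/\ell'}\bigl(4^{t+1}2^{n/t}|F|\bigr)^c
  \;=\;K_{\ell'}\,4^{c(t+1)}\cdot 2^{n/\ell}\cdot|F|^c .
\]
Together with the construction of $I$, we obtain a bound of the
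form~\eqref{eq:subexp} whose degree $\max\{c,d\}$ does not depend on
$\ell$. Finally, $t$, $\ell'$, and $I$ are computed from $\ell$ and $F$
by a single algorithm, so uniformity is preserved.
\end{proof}

Here $\ell'$ is chosen after $c$, so the common degree is needed, and
Theorem~\ref{thm:uniform} does not replace Theorem~\ref{thm:main}.

For the converse direction we use the standard conversion of a decision
tree into a CNF formula, applied to the prefix tree of each table.

\begin{proposition}\label{prop:converse}
An instance of \BCSP{} can be converted in polynomial time into a
logically equivalent CNF formula, without new variables.
\end{proposition}

\begin{proof}
Consider a constraint $((x_1,\dots,x_r),R)$. Call a binary string
\emph{live} if it is a prefix of a tuple of $R$. The empty string is
live, and there are at most $r|R|$ live strings of length less than $r$.
For each string $w$ of length between $1$ and $r$ that is not live but
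becomes live when its last bit is deleted, write the clause that forbids
$(x_1,\dots,x_{|w|})=w$. This gives at most $2r|R|$ clauses. A tuple in
$R$ violates none of them, and a tuple outside $R$ violates the clause
of its shortest prefix that is not live. Take these clauses for all
constraints.
\end{proof}

Combining the proposition with Theorems~\ref{thm:main}
and~\ref{thm:uniform}, we obtain the following.

\begin{corollary}\label{cor:equiv}
$s(\SAT)=s(\BCSP)$. Moreover, for each of the three notions of
subexponential time in Section~\ref{sec:prelim}, \SAT{} is solvable in
subexponential time if and only if \BCSP{} is.
\end{corollary}

\section{Conclusion}

The theorem of Kanj and Szeider follows from one clause-shortening step
and the definition of the optimal exponent. Its fixed-degree and uniform
analogues follow from a direct encoding. The table lists what is used to
decide a formula in each case; the notion in the first column applies to
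both the hypothesis and the conclusion.

\begin{center}\small
\begin{tabular}{@{}lll@{}}
\toprule
Subexponential time & Calls made & Result\\
\midrule
nonuniform & one to \BCSP, at most $|F|$ to \SAT
  & Theorem~\ref{thm:main}\\
nonuniform, fixed degree & one to \BCSP & Theorem~\ref{thm:uniform}\\
uniform & one to \BCSP & Theorem~\ref{thm:uniform}\\
\bottomrule
\end{tabular}
\end{center}

\noindent
We do not know whether, for these two problems, the first notion implies
the second.

\end{document}
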